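\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}
\setlist{nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\iprod}[1]{\langle #1 \rangle}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\query}{\mathcal{Q}}
\newcommand{\free}{\mathcal{A}_{\text{free}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Logarithmic Regret from Sublinear Hints of Unknown Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear optimization over the unit ball when the algorithm may request a hint about the next cost vector. Bhaskara, Cutkosky, Kumar, and Purohit (2021) showed that $O(\sqrt{T}/\alpha)$ hints of a known quality $\alpha$ give expected regret $O((\log T)/\alpha)$, and asked whether knowledge of $\alpha$ can be avoided. We show that it can. Our algorithm has no parameters, uses the same expected number of hints up to a constant factor, and meets its regret bound on \emph{every run}. If $B$ hints are bad, its regret is $O(\log(e+\alpha^2T)/\alpha+\sqrt{B/\alpha})$, which is optimal, and it uses $O((\sqrt T+B)/\alpha)$ hints in expectation. When $\alpha$ and $T$ are known and all hints are good, we also find both leading constants: $(1+o(1))\sqrt{T}/\alpha$ hints give expected regret $(1+o(1))(\log T)/(2\alpha)$, and neither constant can be lowered.
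\end{abstract}

\section{Introduction}

A little advance information can change the difficulty of an online problem considerably. In online learning, this has been studied in two forms. Optimistic algorithms~\cite{RS} receive an estimate of the next cost vector, and their regret scales with the error of the estimate. Algorithms with directional hints~\cite{HM,DFHJ} receive a vector that is only promised to have correlation $\alpha$ with the next cost. On the Euclidean ball, even this weak promise lowers the regret over $T$ rounds from $\Theta(\sqrt T)$ to $O((\log T)/\alpha)$~\cite{DFHJ,imperfect}. If the promise fails in $B$ rounds, the regret grows by $O(\sqrt{B\log T/\alpha})$~\cite{many}. All of these algorithms read a hint in every round.

Bhaskara, Cutkosky, Kumar, and Purohit~\cite{BCKP} made the algorithm pay for the hints it reads. Their main theorem gives expected regret $O((\log T)/\alpha)$ from $O(\sqrt T/\alpha)$ hints in expectation, and $B$ bad hints add $O(\sqrt{B\log T}/\alpha)$ to the regret. Later work on costly advice has treated bandit feedback~\cite{bandit}, comparison probes~\cite{probes,noisy}, and best-action queries~\cite{best}. To our knowledge, \cite{BCKP} remains the best result for a sublinear number of directional hints.

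That result has three limitations. The algorithm must be told $\alpha$, and removing this requirement is posed as an open question in~\cite{BCKP}. The regret is controlled only on average over the algorithm's coins. Finally, bad hints are more harmful than they are when all hints are read. We remove the three limitations with one algorithm.

\paragraph{Our contributions.}
As in~\cite{BCKP}, a hint is counted with weight equal to the squared length of that round's cost vector, so for unit costs the count is the usual one. Our main result (Theorem~\ref{thm:main}) is an algorithm that knows none of $\alpha$, $B$, and $T$. For all $\alpha$ simultaneously, and for every outcome of its coins, its regret is
\begin{equation}\label{eq:rate}
O\left(\frac{\log(e+\alpha^2T)}{\alpha}+\sqrt{\frac{D_\alpha}{\alpha}}\right).
\end{equation}
Here $D_\alpha\le 2B$ is the total amount by which the hints fall short of correlation $\alpha$. The expected number of hints is $O((\sqrt T+D_\alpha)/\alpha)$. Randomness thus enters only the guarantee on the number of hints. It cannot be removed from both guarantees, because of the lower bound for deterministic algorithms in~\cite{BCKP}.

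We prove more when $\alpha$ is known. First, \eqref{eq:rate} holds in expectation with at most $4\sqrt T/\alpha$ expected hints, however many are bad (Theorem~\ref{thm:bad}). This also removes a factor $\sqrt{\log T}$ from the optimistic bound of~\cite{BCKP}. Second, suppose that all hints are good and the horizon is known. The leading terms in~\cite{BCKP} are $38(\log T)/\alpha$ for the regret and $20\sqrt T/\alpha$ for the hints. We replace $38$ by $\frac12$ and $20$ by $1+o(1)$ at the same time, up to lower-order terms (Theorem~\ref{thm:sharp}).

Lower bounds complete the picture. They show that the constants $\frac12$ and $1$ are optimal, that both terms in~\eqref{eq:rate} are needed, and that an algorithm that attains~\eqref{eq:rate} for all $\alpha$ must sometimes read $\Omega(D_\alpha/\alpha)$ hints.

\paragraph{Organization.}
We fix the model in Section~\ref{sec:prelim} and prove the main theorem in Section~\ref{sec:alg}. Section~\ref{sec:ext} treats known $\alpha$, and Section~\ref{sec:lb} gives the lower bounds. The lemmas about the subroutines are proved in the Supplementary Material.

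\section{Preliminaries}
\label{sec:prelim}

Norms are Euclidean, $\B^d$ is the unit ball of $\R^d$, and logarithms are natural. We write $a_{s:t}=a_s+\dots+a_t$, $[t]=\{1,\dots,t\}$, and $(a)_+=\max\{a,0\}$. We use the standard fact that, for nonnegative numbers and with $0/0=0$,
\begin{equation}\label{eq:sqrt}
\sum_{s=1}^t \frac{a_s}{\sqrt{a_{1:s}}}\le 2\sqrt{a_{1:t}}.
\end{equation}

{\bf The game and the regret.} The model is that of~\cite{BCKP}. In round $t$, an adversary picks a cost $c_t\in\B^d$ and a hint $h_t\in\B^d$. It may use the whole history, but not the algorithm's coins for round $t$. The algorithm decides whether to query $h_t$, and we let $\ind_t$ be the indicator of a query. It then plays $\hat x_t\in\B^d$ and observes $c_t$. Its regret is
\[
\regret=\sup_{u\in\B^d}\sum_{t=1}^T\iprod{c_t,\hat x_t-u}=\sum_{t=1}^T\iprod{c_t,\hat x_t}+\|c_{1:T}\|.
\]
We put $\sigma_t=\|c_t\|^2$ and let $S\le T$ be the sum of the $\sigma_t$ over the whole game. The symbol $\E_t$ denotes expectation given the history before round $t$ and the pair $(c_t,h_t)$.

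{\bf Hint quality and query cost.} For $\alpha\in(0,1]$, the \emph{deficit} of round $t$ is $\delta_t=(\alpha\sigma_t-\iprod{c_t,h_t})_+\le2$. The hint is \emph{$\alpha$-good} if $\delta_t=0$, and \emph{bad} otherwise. The total deficit is $D_\alpha=\delta_{1:T}$. The weighted number of hints is $N=\sum_t\ind_t\sigma_t$, and the \emph{query cost} is $\query_\alpha=\alpha N$. In this notation, the main theorem of~\cite{BCKP} (Theorem~3.4 there) says that, if $\alpha$ is known and $D_\alpha=0$, one can achieve
\begin{equation}\label{eq:old}
\E[\regret]\le\frac{78+38\log(1+S)}{\alpha}\qquad\text{and}\qquad\E[\query_\alpha]\le20\sqrt S.
\end{equation}

\section{Main algorithm}
\label{sec:alg}

\paragraph{Intuition and outline.}
Suppose that the costs are unit vectors. Our default play is $x_t=-c_{1:t-1}/W_{t-1}$, where the \emph{wealth} $W_{t-1}$ is slightly larger than $\|c_{1:t-1}\|$ and at least $\sqrt t$. Each round adds about $1/W_{t-1}$ to the regret. Playing $-h_t$ instead gains $\alpha$ and forfeits the default gain $g_t=-\iprod{c_t,x_t}$. If we query with probability $1/(\alpha W_{t-1})$, the gains from the hints cancel the regret. Since $g_t$ is essentially the increment of the wealth, the forfeited gains telescope to $\frac1\alpha\int dW/W=O((\log T)/\alpha)$.

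When $\alpha$ is unknown, we guess the regret $R$ and query at the higher rate $R/W_{t-1}$. This raises two problems. Bad hints now do more damage, so we learn how far to move towards a hint (Section~\ref{sec:trust}). We also query too often, so we pause whenever the hints have already paid for the worst-case regret of the default play. A rule of this kind is used in~\cite{BCKP} for unconstrained domains.

The analysis needs the queried rounds to be representative of just two sequences, $(g_t)$ and $(\sigma_t)$. Both are observed in \emph{all} rounds. The algorithm can therefore detect an unlucky sample and correct for it (Section~\ref{sec:sampler}), which is why the regret bound holds on every run. It also means that a large observed regret proves the guess $R$ too small. We then double $R$, as in the combiner of~\cite{many}.

\subsection{A default play based on wealth}
\label{sec:wealth}

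Given $W_0\ge4$ and \emph{deposits} $b_t\ge0$, chosen at the end of each round, define
\begin{equation}\label{eq:wealth}
x_t=-\frac{c_{1:t-1}}{W_{t-1}},\qquad g_t=-\iprod{c_t,x_t},\qquad W_t=W_{t-1}+g_t+b_t,\qquad G_t=W_t^2-\|c_{1:t}\|^2.
\end{equation}
The minimax strategy of Abernethy et al.~\cite{ABRT} also rescales $-c_{1:t-1}$ in this way, with the number of remaining rounds in place of $G_t$. That a long vector $c_{1:t}$ makes the regret grow slowly was shown by Huang et al.~\cite{HLGS}.

\begin{lemma}\label{lem:wealth}
Suppose that $W_{t-1}>0$ and $G_{t-1}\ge4$. Then $x_t\in\B^d$, $|g_t|\le\|c_t\|$, and $W_t>0$. Moreover:
\begin{enumerate}
\item $G_t\ge G_{t-1}+2W_{t-1}b_t-\sigma_t$.
\item If $b_t=\sigma_t/(2W_{t-1})+a_t$ with $a_t\ge0$, then $W_t\ge\sqrt{G_t}\ge\sqrt{G_{t-1}}+a_t$.
\item If $G_t\ge0$, then $\sum_{s\le t}\iprod{c_s,x_s}+\|c_{1:t}\|\le W_0+b_{1:t}$.
\item Let $W_{t-1}\ge4$ and $K\ge 0$. If $\pi\ge0$ is continuous and piecewise $C^1$ on $[W_{t-1}-1,\infty)$, with $\pi'(y)\ge-K/y^2$, then
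\[
\pi(W_{t-1})\,g_t\le\int_{W_{t-1}}^{W_t}\pi(y)\,dy+\frac{K\sigma_t}{W_{t-1}^2}.
\]
\end{enumerate}
\end{lemma}

The query rate will be proportional to a weight $w_t$. It is close to $1/W_{t-1}$ unless the wealth is so large that hints are not needed. For $R\ge4$, put
\begin{equation}\label{eq:weights}
V_t=R^2+\sigma_{1:t},\quad \ell_t=\log\frac{V_t}{R^2},\quad U_t=\frac{V_t^2}{R^3},\quad
\beta_t=\frac{\sigma_t}{W_{t-1}},\quad w_t=\frac1{W_{t-1}}-\frac1{W_{t-1}+U_{t-1}}.
\end{equation}

\begin{lemma}\label{lem:weights}
Suppose that $W_0=R\ge4$ and $b_t\ge\beta_t$ in all rounds. Then for every $t$:
\begin{enumerate}
\item $W_t\ge\sqrt{G_t}\ge\sqrt{V_t}$, $\;0<Rw_t\le1$, and $\beta_{1:t}\le2\sqrt{\sigma_{1:t}}$.
\item For every set $I\subseteq[t]$, $\;\sum_{s\in I}w_s\sigma_s\le\sum_{s\in I}\beta_s\le\sum_{s\in I}w_s\sigma_s+2R$.
\item For every interval $I\subseteq[t]$, $\;\sum_{s\in I}w_sg_s\le2\ell_t+1+\frac1R\sum_{s\in I}\beta_s$.
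\end{enumerate}
\end{lemma}

\subsection{Learning how far to trust a hint}
\label{sec:trust}

Let $z_t\in[-2,2]$ be the gain from following the hint in round $t$. We stake only a fraction $\theta_t$ on the hint, and record the total gain $\Gamma_t$:
\begin{equation}\label{eq:trust}
\theta_1=1,\qquad\theta_{t+1}=\min\{1,\ \theta_t(1+z_t/R)\},\qquad\Gamma_t=\sum_{s\le t}\theta_sz_s.
\end{equation}
This is a clipped form of the Prod update~\cite{CMS}. The use of Prod to lose very little against a default action is due to~\cite{EKMW,SNL}.

\begin{lemma}\label{lem:trust}
Let $R\ge4$. Then $\theta_t\in(0,1]$, and for all $0\le s\le t$,
\[
\Gamma_t\ge\Gamma_s-R\qquad\text{and}\qquad\Gamma_t\ge\sum_{i\le t}\left(z_i-z_i^2/R\right).
\]
\end{lemma}

\subsection{A self-correcting sampler}
\label{sec:sampler}

The sampler receives a rate $q_t\in[0,1]$, determined by the history before round $t$, and returns a step size $v_t\in[0,1]$. A hint is queried exactly when $v_t>0$. The sampler keeps track of
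\begin{equation}\label{eq:monitors}
M_t=\sum_{s\le t}q_s\sigma_s,\qquad
Y_t=\sum_{s\le t}(v_s-q_s)g_s-\frac{M_t}R,\qquad
Y'_t=\sum_{s\le t}(q_s-v_s)\sigma_s-\frac{M_t}R.
\end{equation}
Call round $t$ \emph{forced} if $\max\{Y_{t-1},Y'_{t-1}\}>2R\ell_{t-1}$, and set
\begin{equation}\label{eq:sampler}
v_t=q_t\ \text{ if round $t$ is forced},\qquad v_t\sim\mathrm{Bernoulli}(q_t)\ \text{ otherwise}.
\end{equation}
Thus, after bad luck, rare full steps are replaced by a small step in every round. This uses more hints but has no sampling error.

\begin{lemma}\label{lem:sampler}
In the setting of Lemma~\ref{lem:weights}:
\begin{enumerate}
\item On every run, $\max\{Y_t,Y'_t\}\le2R\ell_t+1$ for all $t$.
\item For every bounded stopping time $\tau$, $\;\E\big[\sum_{t\le\tau}\ind_t\sigma_t\big]\le\E[M_\tau]+3R^2$.
\end{enumerate}
\end{lemma}

\subsection{Full algorithm}

Algorithm~\ref{alg:free} runs in \emph{stages} and takes $O(d)$ time per round. Each stage starts from scratch, and its rounds are numbered from $1$.

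\begin{algorithm}[ht]
\caption{Parameter-free algorithm with hints $\free$.}
\label{alg:free}
\begin{algorithmic}
\FOR{$R=4,8,16,\dots$}
\STATE Start a stage: clear all sums, set $W_0\gets R$ and $\theta_1\gets1$, and set the mode to \emph{active}
\FOR{$t=1,2,\dots$}
\STATE Compute $x_t$ by~\eqref{eq:wealth} and $w_t$ by~\eqref{eq:weights}
\STATE Set $q_t\gets Rw_t$ if active and $q_t\gets0$ if idle; draw $v_t$ by~\eqref{eq:sampler}
\STATE If $v_t>0$, query $h_t$ and play $\hat x_t=(1-\theta_tv_t)x_t-\theta_tv_th_t$; otherwise play $\hat x_t=x_t$
\STATE Receive $c_t$; set $b_t\gets\beta_t$ and $z_t\gets v_t(\iprod{c_t,h_t}-g_t)$ \quad($z_t=0$ if there was no query)
\STATE Update the quantities in \eqref{eq:wealth}--\eqref{eq:monitors}
\STATE If active and $\Gamma_t\ge8\sqrt{V_t}$, become \emph{idle}; if idle and $\Gamma_t<4\sqrt{V_t}$, become active
\STATE If $Z_t:=R+\beta_{1:t}-\Gamma_t>5R$, the stage \emph{fails}: go to the next value of $R$
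\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every $T$ and every $\alpha\in(0,1]$, every run of $\free$ satisfies
\[
\regret\le\min\left\{\frac{432+288\log(1+\alpha^2S)}{\alpha}+34\sqrt{\frac{D_\alpha}{\alpha}},\ \ 48+24\sqrt S\right\}.
\]
Further, $\E[\query_\alpha]\le C\,\E\big[1+\sqrt S+D_\alpha\big]$ for an absolute constant $C$.
\end{theorem}

For a fixed cost sequence the additive $1$ can be dropped, since $\query_\alpha\le S$. So the theorem contains~\eqref{eq:old} up to constant factors.

\begin{proof}
We first study one stage, with parameter $R$. The point $\hat x_t$ is a convex combination of $x_t$ and $-h_t$, so it is feasible, and $\iprod{c_t,\hat x_t}=\iprod{c_t,x_t}-\theta_tz_t$. By Lemma~\ref{lem:wealth}(3), the regret of the stage after $t$ rounds is at most $Z_t$. One round increases $Z_t$ by at most $\frac14+2\le R$. Hence \emph{the regret of the stage is at most $6R$}.

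A \emph{spell} is a maximal interval of active rounds. Let $J_t\ge1$ be the number of spells that meet $[t]$. The switching rule has three consequences.
\begin{enumerate}[label=(\alph*)]
\item If round $t$ is idle, then $\Gamma_t=\Gamma_{t-1}\ge4\sqrt{V_{t-1}}\ge4\sqrt{V_t}-1$.
\item We always have $\Gamma_t\le8\sqrt{V_t}+2$, because $\Gamma_{t-1}<8\sqrt{V_{t-1}}$ when round $t$ is active.
\item Between two spells, $\Gamma$ is constant, so $\sqrt V$ at least doubles. Thus if the $j$th spell starts in round $s+1$, then $\sqrt{V_s}\ge2^{j-1}R$. In particular, $J_t\le1+\ell_t$.
\end{enumerate}
Let $D$ be the total deficit of the rounds of this stage. We use two lemmas, whose proofs follow this one. The first says that queries earn their expected gain. The second says that a failing stage has queried a lot and earned little.

\begin{lemma}\label{lem:gain}
If $\alpha R\ge4$, then $\Gamma_t\ge(\alpha-7/R)M_t-D-6RJ_t(1+\ell_t)$ in every round of the stage.
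\end{lemma}

\begin{lemma}\label{lem:fail}
If the stage fails in round $t$, then $\sigma_{1:t}\ge R^2$, $\;M_t\ge J_tR^2$, and $\Gamma_t\le2M_t/R$.
\end{lemma}

\emph{Regret.} Suppose that a stage with $\alpha R\ge18$ fails in round $t$. The two lemmas give
\begin{equation}\label{eq:failed}
\frac\alpha2M_t\le\Big(\alpha-\frac9R\Big)M_t\le D+6RJ_t(1+\ell_t).
\end{equation}
Let $L=\log(1+\alpha^2S)$, and note that $\ell_t\le L$ because $R\ge1/\alpha$. Substituting $M_t\ge J_tR^2$ and dividing by $J_t$ yields $\alpha R^2/2\le D_\alpha+6R(1+L)$. Solving this quadratic inequality, we get
\[
R\le\rho:=\frac{18+12L}{\alpha}+\sqrt{\frac{2D_\alpha}\alpha}.
\]
The bound $R\le\rho$ is trivial when $\alpha R<18$, so it holds for every failing stage. By Lemma~\ref{lem:fail}, such a stage also has $R\le\sqrt S$. Hence the parameter $R_*$ of the stage that contains the last round of the game satisfies
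\begin{equation}\label{eq:last}
R_*\le\max\big\{4,\ 2\min\{\rho,\sqrt S\}\big\}.
\end{equation}
By the triangle inequality, $\regret$ is at most the sum of the regrets of the stages, which is at most $12R_*$. This proves the regret bound.

\emph{Query cost.} Let $M^{(R)}$ be the final value of $M_t$ in stage $R$. We apply Lemma~\ref{lem:sampler}(2) to each stage, conditionally on the history at its start, and sum over the stages:
\begin{equation}\label{eq:count}
\E[N]\le\E\Big[\sum_{R\le R_*}M^{(R)}+4R_*^2\Big].
\end{equation}
We show that the quantity in brackets is $O(1+(\sqrt S+D_\alpha)/\alpha)$ on every run. With $y=\alpha\sqrt S$, the bound~\eqref{eq:last} gives
\[
R_*^2\le16+\frac{16D_\alpha}{\alpha}+\frac{4}{\alpha^2}\min\Big\{y^2,\ 2\big(18+12\log(1+y^2)\big)^2\Big\}.
\]
The minimum is $O(y)$ uniformly in $y\ge0$, so $R_*^2$ is as claimed.

By Lemma~\ref{lem:weights}, $M^{(R)}\le2R\sqrt S$. So the stages with $\alpha R<18$ contribute at most $72\sqrt S/\alpha$ in total.

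Now consider a stage with $\alpha R\ge18$, and let $t$ be its last round. Since $R>4$, \eqref{eq:last} gives $R\le2\sqrt S$, and so $\sqrt{V_t}\le3\sqrt S$. By (c) and the inequality $1+2\log x\le8x^{1/4}$ for $x\ge1$,
\[
RJ_t(1+\ell_t)\le R\Big(1+2\log\frac{\sqrt{V_t}}R\Big)^2\le64\big(3R\sqrt S\big)^{1/2}.
\]
The sum of the right side over the powers of two $R\le2\sqrt S$ is $O(\sqrt S)$. For $R<R_*$ we bound $\frac\alpha2M^{(R)}$ by~\eqref{eq:failed}. For $R=R_*$, Lemma~\ref{lem:gain} and (b) give the same bound with the extra term $8\sqrt{V_t}+2=O(\sqrt S)$. The deficits of the stages add up to $D_\alpha$, so these stages contribute $O((\sqrt S+D_\alpha)/\alpha)$. Multiplying~\eqref{eq:count} by $\alpha$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
We have $z_s\ge v_s(\alpha\sigma_s-g_s)-\delta_s$ and $z_s^2\le4v_s\sigma_s$. So Lemma~\ref{lem:trust} gives
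\[
\Gamma_t\ge\Big(\alpha-\frac4R\Big)\sum_{s\le t}v_s\sigma_s-\sum_{s\le t}v_sg_s-D.
\]
Since $0\le\alpha-4/R\le1$, Lemma~\ref{lem:sampler}(1) lets us replace $v_s$ by $q_s$ in each sum at a cost of at most $M_t/R+2R\ell_t+1$. Thus
\[
\Gamma_t\ge\Big(\alpha-\frac6R\Big)M_t-\sum_{s\le t}q_sg_s-D-4R\ell_t-2.
\]
Let $I$ be the set of active rounds in $[t]$. Applying Lemma~\ref{lem:weights}(3) to each spell, and then Lemma~\ref{lem:weights}(2) to $I$, we get
\[
\sum_{s\le t}q_sg_s\le RJ_t(2\ell_t+1)+\sum_{s\in I}\beta_s\le RJ_t(2\ell_t+1)+\frac{M_t}R+2R.
\]
It remains to note that $4R\ell_t+2+RJ_t(2\ell_t+1)+2R\le6RJ_t(1+\ell_t)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fail}]
Failure means that $\Gamma_t<\beta_{1:t}-4R$. Since $\Gamma_t\ge-R$ and $\beta_{1:t}\le2\sqrt{\sigma_{1:t}}$, it follows that $\sigma_{1:t}\ge R^2$. By (a), an idle round has $Z_t\le R+1$, so round $t$ is active. Let its spell start in round $s+1$. Lemma~\ref{lem:weights} gives $\beta_{1:s}\le2\sqrt{\sigma_{1:s}}$ and $\beta_{s+1:t}\le M_t/R+2R$. Together with Lemma~\ref{lem:trust}, this yields
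\begin{equation}\label{eq:sandwich}
\Gamma_s-R\le\Gamma_t<\frac{M_t}R+2\sqrt{\sigma_{1:s}}-2R.
\end{equation}
If $s=0$, then $J_t=1$ and~\eqref{eq:sandwich} gives $M_t/R>R$. If $s>0$, then round $s$ is idle, and (a) and (c) give
\[
\frac{M_t}R>4\sqrt{V_s}-1-2\sqrt{\sigma_{1:s}}+R\ge2\sqrt{V_s}\ge2^{J_t}R.
\]
In both cases $M_t/R\ge\max\{J_tR,\ 2\sqrt{\sigma_{1:s}}\}$. This is the second claim, and substituting it in~\eqref{eq:sandwich} gives the third.
\end{proof}

\section{Extensions and applications}
\label{sec:ext}

In this section $\alpha$ is known and we bound the regret in expectation. Stages and the sampler are then unnecessary. The algorithms query with a probability $p_t$, play $-h_t$ after a query, and play $x_t$ otherwise. As long as $G_t\ge4$ throughout, Lemma~\ref{lem:wealth}(3) gives
\begin{equation}\label{eq:simple}
\E[\regret]\le W_0+\E\sum_{t=1}^T\big(b_t+\ind_t\delta_t-\alpha p_t\sigma_t+p_tg_t\big).
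\end{equation}

\subsection{Bad hints}

With $\alpha$ known, bad hints need not raise the query cost. We deposit each observed deficit into the wealth, which lowers the later query rates.

\begin{theorem}\label{thm:bad}
Let $W_0=R=4/\alpha$, $\;p_t=2w_t/\alpha$, and $b_t=\beta_t+\ind_t\delta_t$. Then, for arbitrary hints,
\[
\E[\regret]\le\frac{22+4\,\E[\log(1+\alpha^2S)]}{\alpha}+4\sqrt{\frac{\E[D_\alpha]}\alpha}
\qquad\text{and}\qquad\E[\query_\alpha]\le4\,\E[\sqrt S].
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:weights} applies. It gives $p_t\le\frac12$, and
\[
2\beta_{1:T}-4R\le\sum_t\alpha p_t\sigma_t\le4\sqrt S,\qquad
\sum_tp_tg_t\le\frac{4\ell_T+2}\alpha+\frac{\beta_{1:T}}2.
\]
The bound on the query cost follows. With $H_t=\sum_{s\le t}\ind_s\delta_s$, inequality~\eqref{eq:simple} becomes
\[
\E[\regret]\le5R+\frac{4\,\E[\ell_T]+2}\alpha+2\,\E[H_T].
\]
Here $\ell_T\le\log(1+\alpha^2S)$. By Lemma~\ref{lem:wealth}(2), $W_{t-1}\ge R+H_{t-1}$. Therefore
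\[
\E_t[H_t^2-H_{t-1}^2]=p_t\delta_t(2H_{t-1}+\delta_t)\le2p_tW_{t-1}\delta_t\le4\delta_t/\alpha.
\]
Summing and using Jensen's inequality gives $\E[H_T]\le2\sqrt{\E[D_\alpha]/\alpha}$.
\end{proof}

\subsection{Optimistic bounds}

For $\alpha=\frac12$, the deficit is $\delta_t=\frac12(\|c_t-h_t\|^2-\|h_t\|^2)_+$. Theorem~\ref{thm:bad} then gives the following bound, which improves the $O\big(\log T+\sqrt{\log T\sum_t\|c_t-h_t\|^2}\big)$ of~\cite[Theorem~4.2]{BCKP}.

\begin{corollary}
On every fixed input, the algorithm of Theorem~\ref{thm:bad} with $\alpha=\frac12$ has $\E[N]\le8\sqrt S$ and
\[
\E[\regret]\le44+8\log(1+S)+4\sqrt{\sum_{t=1}^T\big(\|c_t-h_t\|^2-\|h_t\|^2\big)_+}.
\]
\end{corollary}

\subsection{Optimal constants}

Suppose that an upper bound $\bar S$ on $S$ is known, for example $\bar S=T$. By Lemma~\ref{lem:wealth}(1), no more deposits are needed once $G_t\ge\bar S+4$. By Lemma~\ref{lem:wealth}(2), extra deposits of about $\sqrt{\bar S}$ get us there. We make these deposits early, pay for them with hints, and then stop querying.

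\begin{theorem}\label{thm:sharp}
Let $\alpha,\epsilon\in(0,1]$ and $\bar S>0$ be given. There is an algorithm such that, whenever $S\le\bar S$ and all hints are $\alpha$-good,
\[
\E[\regret]\le\frac{\log(1+\alpha^2\bar S)}{2\alpha}+\frac{12}{\alpha\epsilon}
\qquad\text{and}\qquad\E[\query_\alpha]\le(1+4\epsilon)\sqrt{\bar S}.
\]
\end{theorem}

The statement in the abstract is the case $\bar S=T$ and $\epsilon=1/\sqrt{\log T}$.

\begin{proof}
Put $r=\sqrt{\bar S}$, $W_0=8/(\alpha\epsilon)$, and
\[
\psi(y)=\frac1\epsilon\min\Big\{\frac1{\sqrt{ry}},\ \frac r{y^2}\Big\},\qquad
\pi(y)=\frac1{2y}-\frac1{2(y+\alpha r^2)}+\frac{W_0}{2y^2}+\psi(y).
\]
The two branches of $\psi$ meet at $y=r$. We have $\psi(y)\le1/(\epsilon y)$, $\;\psi'(y)\ge-2/(\epsilon y^2)$, and $\int_0^\infty\psi=3/\epsilon$. It follows that
\begin{equation}\label{eq:pi}
\pi(y)\le\frac1y+\psi(y)\le\frac\alpha4\ \ (y\ge W_0),\qquad
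\pi'(y)\ge-\Big(\frac12+\frac87+\frac2\epsilon\Big)\frac1{y^2}\ge-\frac{\alpha W_0}{2y^2}\ \ (y\ge W_0-1).
\end{equation}
Let $\tau$ be the first $t\ge0$ with $\sqrt{G_t}\ge r+2$, or $T$ if there is none. In rounds $t\le\tau$, the algorithm uses
\[
p_t=\frac{\pi(W_{t-1})}\alpha,\qquad b_t=\frac{\sigma_t}{2W_{t-1}}+a_t,\qquad\text{where } a_t=\psi(W_{t-1})\sigma_t.
\]
In later rounds it uses $p_t=b_t=0$. By Lemma~\ref{lem:wealth}, $W_t\ge\sqrt{G_t}\ge W_0+a_{1:t}$ for $t\le\tau$, so $p_t\le\frac14$. For $t>\tau$ we have $G_t\ge(r+2)^2-S\ge4$. Hence the algorithm is well defined and~\eqref{eq:simple} applies.

\emph{Regret.} For $t\le\tau$, Lemma~\ref{lem:wealth}(4) with $K=\alpha W_0/2$ gives
\[
b_t-\alpha p_t\sigma_t+p_tg_t\le\frac{\sigma_t}{2(W_{t-1}+\alpha r^2)}+\frac1\alpha\int_{W_{t-1}}^{W_t}\pi,
\]
because the two terms $W_0\sigma_t/(2W_{t-1}^2)$ cancel. Summing over $t$,
\[
\E[\regret]\le W_0+\frac1{2\alpha}+\frac1\alpha\int_{W_0}^\infty\pi
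\le\frac8{\alpha\epsilon}+\frac1{2\alpha}+\frac1\alpha\left(\frac12\log\Big(1+\frac{\alpha r^2}{W_0}\Big)+\frac12+\frac3\epsilon\right).
\]
Since $W_0\ge1/\alpha$, this is at most the stated bound.

\emph{Query cost.} By~\eqref{eq:pi}, $\E[\query_\alpha]\le\E[a_{1:\tau}+\sum_{t\le\tau}\sigma_t/W_{t-1}]$. We may assume $\tau\ge1$, so that $r+2>W_0\ge8$. For $t\le\tau$ we have $a_t\le1$, and so
\[
a_{1:t}\le\sqrt{G_{t-1}}-W_0+1\le\min\{r,\ W_{t-1}\}.
\]
In particular $a_{1:\tau}\le r$. If $W_{t-1}\le r$, then
\[
\frac{\sigma_t}{W_{t-1}}=\epsilon a_t\sqrt{\frac r{W_{t-1}}}\le\epsilon\sqrt r\,\frac{a_t}{\sqrt{a_{1:t}}},
\]
and by~\eqref{eq:sqrt} these rounds contribute at most $2\epsilon r$. If $W_{t-1}>r$, then $\sigma_t/W_{t-1}=\frac{\epsilon}{2r}\cdot2W_{t-1}a_t$. We bound $2W_{t-1}a_t$ by $G_t-G_{t-1}$ for $t<\tau$, and by $2/\epsilon\le G_0$ for $t=\tau$. Thus $\sum_{t\le\tau}2W_{t-1}a_t\le G_{\tau-1}<(r+2)^2\le4r^2$, and these rounds also contribute at most $2\epsilon r$.
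\end{proof}

\section{Lower bounds}
\label{sec:lb}

We first bound the number of hints from below, and then the regret. Each construction is a random input that does not depend on the algorithm. A bound on the average therefore holds for some fixed input.

The first result sharpens~\cite[Theorem~5.1]{BCKP} by combining its hints with the orthogonal adversary of~\cite{ABRT}. It shows that regret $o(\sqrt T)$ requires query cost $(1-o(1))\sqrt T$, which matches Theorem~\ref{thm:sharp}.

\begin{theorem}\label{thm:lbhints}
Let $d\ge3$ and $\alpha\in(0,1]$. For every algorithm there is an input with $T$ unit costs and $\alpha$-good hints on which $\E[\regret]+\E[\query_\alpha]\ge\sqrt T$.
\end{theorem}

\begin{proof}
In round $t$, fix a plane through the origin orthogonal to $c_{1:t-1}$. Draw $h_t$ uniformly from its unit circle. Obtain $c_t$ by rotating $h_t$ within the plane through the angle $\pm\arccos\alpha$, with a uniform sign. Then $\|c_{1:T}\|=\sqrt T$. Given the past, $c_t$ has mean $0$, and given also $h_t$, it has mean $\alpha h_t$. So the expected loss in round $t$ is at least $-\alpha\,\E[\ind_t]$.
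\end{proof}

The query cost in Theorem~\ref{thm:main} contains a term $D_\alpha$ that is absent from Theorem~\ref{thm:bad}. This term is the price of not knowing $\alpha$.

\begin{theorem}
Let $d\ge3$. Suppose that one algorithm satisfies $\E[\regret]\le K(1+\log(1+\alpha^2T))/\alpha$ for every $\alpha$ and every input with $\alpha$-good hints. There is $\lambda$, depending only on $K$, such that for every $T\ge\lambda^2$ some input satisfies
\[
\E[\query_\alpha]\ge\frac{\alpha T}{2\lambda}\ge\frac{D_\alpha}{2\lambda}\qquad\text{for all }\alpha\in(0,1].
\]
\end{theorem}

\begin{proof}
Choose $\lambda\ge1$ with $K(1+\log(1+\lambda^2))\le\lambda/2$. Apply Theorem~\ref{thm:lbhints} with quality $\alpha'=\lambda/\sqrt T$. The expected regret is at most $\sqrt T/2$, so $\alpha'\E[N]\ge\sqrt T/2$, that is, $\E[N]\ge T/(2\lambda)$. All hints have $\iprod{c_t,h_t}\ge0$, so $D_\alpha\le\alpha T$ for every $\alpha$.
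\end{proof}

Next we check that additional hints would not improve our regret bounds. The constructions adapt the instances used for an $\Omega(1/\alpha)$ bound in~\cite{many} and an $\Omega(\sqrt B)$ bound in~\cite{imperfect}. A logarithmic lower bound in a related setting without hints appears in~\cite{HLGS}.

\begin{theorem}\label{thm:lbregret}
Let $d\ge3$ and $\alpha\in(0,1]$, and consider any algorithm, even one that reads every hint.
\begin{enumerate}
\item For every $\eta\in(0,1]$, some input with $\|c_t\|=\eta$ and $\alpha$-good hints has
\[
\E[\regret]\ge\frac{1-\alpha^2\eta^2}{\alpha}\log\frac{1+\alpha\eta\sqrt T}{1+\alpha\eta}.
\]
\item For every integer $B\ge1$, some input with at most $B$ bad hints has $\E[\regret]\ge\frac12\sqrt{\min\{T,B/(2\alpha)\}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $\mu=\alpha\eta^2$. Let $h_t$ be the unit vector in the direction of $c_{1:t-1}$, with $h_1$ arbitrary. Set $c_t=\mu h_t\pm\sqrt{\eta^2-\mu^2}\,f_t$, where $f_t$ is a unit vector orthogonal to $h_t$ and the sign is uniform. The expected total loss of the algorithm is at least $-\mu T$. The lengths $m_t=\|c_{1:t}\|$ satisfy
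\[
m_t^2=(m_{t-1}+\mu)^2+\eta^2-\mu^2.
\]
This gives $m_t\le\mu t+\eta\sqrt t$ by induction, and also $m_t-m_{t-1}-\mu\ge(\eta^2-\mu^2)/(2m_t)$. Hence
\[
\E[\regret]\ge m_T-\mu T\ge\sum_{t=1}^T\frac{\eta^2-\mu^2}{2(\mu t+\eta\sqrt t)}
\ge(1-\alpha^2\eta^2)\int_{\eta^2}^{\eta^2T}\frac{dy}{2(\alpha y+\sqrt y)}.
\]
The integrand is the derivative of $\frac1\alpha\log(1+\alpha\sqrt y)$.

(2) Let $n=\min\{T,\lceil B/(2\alpha)\rceil\}$. While $t\le n$ and fewer than $B$ hints have been bad, choose orthonormal $h_t,f_t$ orthogonal to $c_{1:t-1}$. Set $c_t=-h_t$ with probability $\alpha/(1+\alpha)$. Otherwise set $c_t=\alpha h_t\pm\sqrt{1-\alpha^2}\,f_t$ with a uniform sign. In all remaining rounds set $c_t=0$. Every cost has conditional mean zero given the hint, so the expected loss is zero. The expected number of bad hints in the first $n-1$ rounds is at most $\alpha(n-1)<B/2$. By Markov's inequality, $\|c_{1:T}\|=\sqrt n$ with probability at least $\frac12$.
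\end{proof}

For $\eta=\frac12$ and $T\ge4$, part (1) is at least $\frac3{4\alpha}\log(1+\alpha\sqrt T/6)$. Together with part (2), this shows that the regret in Theorem~\ref{thm:main} is optimal up to a constant factor as a function of $T$, $\alpha$, and $B$. If we fix $\eta^2T=\bar S$ and let $T\to\infty$, part (1) tends to
\[
\frac{\log(1+\alpha\sqrt{\bar S})}{\alpha}\ge\frac{\log(1+\alpha^2\bar S)}{2\alpha}.
\]
So, as a function of $\bar S$, the regret in Theorem~\ref{thm:sharp} is optimal up to the additive term $12/(\alpha\epsilon)$. In terms of the horizon, $\eta=1/\log T$ gives $(1-o(1))(\log T)/(2\alpha)$ for fixed $\alpha$.

Finally, the bound on the query cost in Theorem~\ref{thm:main} cannot also hold on every run. Fixing the coins would give a deterministic algorithm. By~\cite[Theorem~5.2]{BCKP}, a deterministic algorithm with at most $K\sqrt T<T/2$ queries has regret at least $\sqrt T/(2(1+K))$ on some input in $\R^4$ with unit costs and perfect hints.

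\section{Conclusions}

A sublinear number of hints suffices for optimal regret on every run, with no knowledge of their quality. We have not optimized the constants in that result. Our optimal constants require knowledge of $\alpha$ and of a bound on $S$, and they concern the expected regret. The best constants without this knowledge remain open.

\appendix
\section*{Supplementary Material}

\section{A default play based on wealth}

\begin{proof}[Proof of Lemma~\ref{lem:wealth}]
Write $W=W_{t-1}$. The hypothesis gives $W\ge\max\{2,\|c_{1:t-1}\|\}$. So $\|x_t\|\le1$, $|g_t|\le\|c_t\|$, and $W_t\ge W-1>0$.

(1) Since $Wg_t=\iprod{c_t,c_{1:t-1}}$, expanding the squares gives
\[
G_t-G_{t-1}=2Wb_t+(g_t+b_t)^2-\sigma_t.
\]

(2) Let $W'=W_t-a_t$ and $G'=(W')^2-\|c_{1:t}\|^2$. These are the values that the deposit $\sigma_t/(2W)$ would produce. So $W'>0$ and $G'\ge G_{t-1}$, and therefore $W'\ge\sqrt{G'}$. Hence
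\[
W_t^2\ge G_t=G'+2W'a_t+a_t^2\ge(\sqrt{G'}+a_t)^2\ge(\sqrt{G_{t-1}}+a_t)^2.
\]

(3) We have $\|c_{1:t}\|\le W_t=W_0+g_{1:t}+b_{1:t}$ and $g_s=-\iprod{c_s,x_s}$.

(4) Since $\pi\ge0$ and $b_t\ge0$, and since $\pi'\ge-K/(W-1)^2$ between $W$ and $W+g_t$, Taylor's formula gives
\[
\int_W^{W_t}\pi\ge\int_W^{W+g_t}\pi\ge\pi(W)g_t-\frac{Kg_t^2}{2(W-1)^2}
\]
for either sign of $g_t$. Finally, $g_t^2\le\sigma_t$, and $2(W-1)^2\ge W^2$ for $W\ge4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
(1) By induction, Lemma~\ref{lem:wealth} applies in every round and gives $G_t\ge G_{t-1}+\sigma_t$. So $W_t\ge\sqrt{G_t}\ge\sqrt{V_t}\ge R$, and $0<w_t\le1/R$. As $V_{s-1}\ge\sigma_{1:s}$, we have $\beta_s\le\sigma_s/\sqrt{\sigma_{1:s}}$, and~\eqref{eq:sqrt} applies.

(2) Using $V_s\le2V_{s-1}$,
\[
0\le\beta_s-w_s\sigma_s\le\frac{\sigma_s}{U_{s-1}}=\frac{R^3\sigma_s}{V_{s-1}^2}\le2R^3\Big(\frac1{V_{s-1}}-\frac1{V_s}\Big).
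\]
The right side sums to at most $2R^3/V_0=2R$.

(3) Let $F(y,U)=-\log(1/y+1/U)$. This function increases in $U$, and it satisfies $\partial_yF=\frac1y-\frac1{y+U}\ge0$ and $\partial_y^2F\ge-1/y^2$. Lemma~\ref{lem:wealth}(4) with $\pi=\partial_yF(\cdot,U_{s-1})$ and $K=1$ gives
\[
w_sg_s\le F(W_s,U_{s-1})-F(W_{s-1},U_{s-1})+\frac{\sigma_s}{W_{s-1}^2}
\le F(W_s,U_s)-F(W_{s-1},U_{s-1})+\frac{\beta_s}R.
\]
The sum over an interval telescopes. For $0\le s\le t$ we have $W_s,U_s\ge R$, so
\[
\log(R/2)\le F(W_s,U_s)\le\log U_t=\log R+2\ell_t.
\]
The claim follows because $\log2\le1$.
\end{proof}

\section{Learning how far to trust a hint}

\begin{proof}[Proof of Lemma~\ref{lem:trust}]
Since $z_t/R\ge-\frac12$, we have $\theta_t\in(0,1]$. Let $o_t=\theta_t(1+z_t/R)-\theta_{t+1}\ge0$ be the amount clipped in round $t$. Then $\theta_tz_t=R(\theta_{t+1}-\theta_t+o_t)$, and so
\[
\Gamma_t-\Gamma_s=R(\theta_{t+1}-\theta_{s+1}+o_{s+1:t})\ge-R.
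\]
If $o_i>0$, then $\theta_{i+1}=1$. Hence in every round
\[
\log\Big(1+\frac{z_i}R\Big)=\log\frac{\theta_{i+1}+o_i}{\theta_i}\le\log\frac{\theta_{i+1}}{\theta_i}+o_i.
\]
We sum this over $i\le t$, and use $x-x^2\le\log(1+x)$ for $x\ge-\frac12$ and $\log\theta\le\theta-1$:
\[
\sum_{i\le t}\Big(\frac{z_i}R-\frac{z_i^2}{R^2}\Big)\le\theta_{t+1}-1+o_{1:t}=\frac{\Gamma_t}R.\qedhere
\]
\end{proof}

\section{A self-correcting sampler}

\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
(1) A forced round increases neither $Y$ nor $Y'$. Any other round $t$ starts with both at most $2R\ell_{t-1}$, and increases each by at most $1$. Since $\ell_t$ is nondecreasing, the claim follows by induction.

(2) If round $t$ is not forced, then $v_t-q_t$ has conditional mean $0$ and variance at most $q_t$. For $\xi\in\{g_t,-\sigma_t\}$ we have $\xi^2\le\sigma_t$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives
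\[
\E_t\exp\Big(\frac{(v_t-q_t)\xi}R\Big)\le\exp\Big(\frac{q_t\sigma_t}{R^2}\Big).
\]
This is trivially true in forced rounds as well. So $e^{Y_t/R}+e^{Y'_t/R}$ is a nonnegative supermartingale that starts at $2$. Let $X$ be its maximum over $t\le\tau$. Ville's maximal inequality gives $\Pr[X\ge x]\le2/x$, and thus
\[
\E[\sqrt X]\le\int_0^\infty\min\{1,2/y^2\}\,dy=2\sqrt2<3.
\]
Let $t\le\tau$ be the last forced round, if there is one. Then $X>e^{2\ell_{t-1}}=(V_{t-1}/R^2)^2$. So the forced rounds contribute at most $\sigma_{1:t}\le V_{t-1}\le R^2\sqrt X$ to $\sum_{s\le\tau}\ind_s\sigma_s$, which is at most $3R^2$ in expectation. Every other round has $\E_s[\ind_s\sigma_s]=q_s\sigma_s$, so these rounds contribute at most $\E[M_\tau]$ in expectation.
\end{proof}

\end{document}
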